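# On the Almost Sure Convergence of Memoryless Uncoupled Learning to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic learning rules for finite games in which each player knows only their own payoffs and the only state is the current profile of mixed strategies. Hart and Mas-Colell showed that no such rule makes the equilibrium a hyperbolic global attractor in all games with a unique equilibrium. We show that almost sure convergence is nevertheless possible. For any numbers of players and actions other than $2\times2$, we construct a single $C^\infty$ rule that converges to an exact Nash equilibrium from almost every initialization of almost every game, in both continuous and discrete time. The rule uses no auxiliary variables, clock or randomization. It can be made to reach any prescribed measurable selection of equilibria, such as one that maximizes welfare. We also show that exponential convergence is impossible for smooth flows of this kind.

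## 1 Introduction

Learning agents that share an environment rarely know one another's objectives. Each agent adjusts its strategy using its own payoffs and what it sees the others doing. Rules with this information structure are called *uncoupled*. The most familiar ones, including gradient play and the replicator dynamics, are also *memoryless*: the update is a fixed function of the current strategies.

These rules often fail to reach a Nash equilibrium, and the standard explanation is a theorem of Hart and Mas-Colell [1]. It states that no memoryless uncoupled dynamic is Nash-convergent on a neighborhood of Jordan's three-player game [2]. Later positive results have accordingly given the players more resources, such as auxiliary states, recall of past play, or random experimentation.

The notion of convergence in [1] is demanding, however. Every trajectory must converge, and the Jacobian at the equilibrium must have only eigenvalues with negative real part. The proof contradicts the second requirement. In machine learning, the usual standard is convergence with probability one from a random initialization. For this standard the theorem leaves two questions open.

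**Q1.** *Does some smooth, memoryless, uncoupled rule converge to a Nash equilibrium from almost every initialization of almost every game?*

**Q2.** *If so, which equilibria can such a rule select?*

We answer **Q1** positively, and we show that the answer to **Q2** is any measurable selection.

### 1.1 Related Work

We describe the closest results here and compare them with ours in Section 5.

Shamma and Arslan [3] stabilized the equilibrium of Jordan's game by adding auxiliary states. Toonsi and Shamma [4] showed that every regular completely mixed equilibrium is locally stabilized by some rule of this kind, chosen for the game at hand. They attribute the obstruction in [1] to the combination of uncoupledness with the absence of auxiliary states.

A second line of work uses randomized search with recall. Foster and Young [5] and Hart and Mas-Colell [6] reach approximate equilibria in this way. Germano and Lugosi [7] obtain almost sure convergence to an exact equilibrium in generic games.

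A third line keeps the dynamics deterministic and memoryless but lets them depend on the whole game. Milionis et al. [8] prove an impossibility theorem for a degenerate game and observe that convergent dynamics exist for nondegenerate games. The complexity of such dynamics is studied in [9, 10].

### 1.2 Contributions and Organization

Section 2 fixes the model. Section 3 introduces a class of uncoupled vector fields whose trajectories can be described in every game, including games for which the field was not designed.

Section 4 uses these fields to obtain our main result, Theorem 1. To our knowledge, it gives the first deterministic, memoryless, uncoupled rule that converges to Nash equilibrium in almost all games. The same section shows that, for flows, the convergence cannot be exponential. Section 5 discusses the results, and Appendix A contains the proofs.

## 2 Preliminaries

There are $n\ge2$ players, and player $i$ has $m_i\ge2$ actions. We record a mixed strategy by its first $m_i-1$ probabilities. The profiles then form a polytope $X\subset\mathbb R^d$, where $d=\sum_i(m_i-1)$. Each coordinate is *owned* by one player. We write $\Omega$ for the interior of $X$ and $B(x,r)$ for an open ball. We assume $d\ge3$, which excludes only $2\times2$ games.

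The payoff table $u_i$ of player $i$ lies in a Euclidean space $U_i$. A game is a point $u\in U=\prod_iU_i$.

**Definition 1.** A *memoryless uncoupled rule* is a map
$$F(x;u)=\big(F_1(x;u_1),\dots,F_n(x;u_n)\big),\qquad F_i(x;u_i)\in\mathbb R^{m_i-1}.$$

Such a rule generates a flow and an iteration:
$$\dot x=F(x;u),\tag{1}$$
$$x(t+1)=x(t)+F(x(t);u).\tag{2}$$
Equation (1) is the model of [1]. In particular, players observe the current mixed profile.

The *spread* of player $i$ is
$$D_i(x;u_i)=\max_a u_i(a,x_{-i})-\min_a u_i(a,x_{-i}).$$
We say that $u_i$ is *clear* on a compact set $K\subset\Omega$ if $D_i>0$ on $K$. A game is *trivial* if $D_i\equiv0$ for some player. We use three elementary facts.

- **(F1)** The spread $D_i$ does not depend on player $i$'s own strategy.
- **(F2)** At a point of $\Omega$, player $i$ is best responding if and only if $D_i=0$.
- **(F3)** Payoff differences are polynomials that are affine in each coordinate. So in a nontrivial game, the zero set of $D_i$ is Lebesgue null. Moreover, $D_i$ vanishes identically on at most one hyperplane perpendicular to any given coordinate axis.

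## 3 Building Uncoupled Dynamics from Conveyors

Our rule is a sum of terms, each of which lets one player move one coordinate inside one region. In this section we define these terms and describe how they may overlap. The proofs are in Appendix A.1.

### 3.1 Conveyors and networks

**Definition 2.** A *conveyor* has a direction $e=\pm e_\ell$. Its *axis* is $\ell$, and its *owner* is the player $i$ who owns that coordinate. Writing $s=\langle x,e\rangle$, it occupies an open polytope
$$C=\{x:\ a<s<b,\ \ |x_j-q_j|<r_j(s)\text{ for all coordinates }j\ne\ell\},\qquad \overline C\subset\Omega,$$
where each $r_j$ is affine, positive and strictly increasing on $[a,b]$. Its *exit* is the facet $\overline C\cap\{s=b\}$.

A conveyor also has a *switch*, which is an open set $A_C\subset U_i$ of payoff tables that are clear on $\overline C$. The conveyor is *on* in the game $u$ if $u_i\in A_C$.

Because a conveyor widens toward its exit, none of its facets is parallel to its direction.

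Choose smooth functions $\alpha_C,\beta_C\ge0$ that are bounded, have bounded derivatives of every order, and are positive exactly on $A_C$ and $C$, respectively. For a *gain* $\gamma_C>0$, the field of the conveyor is
$$v_C(x;u)=\gamma_C\,\alpha_C(u_i)\,\beta_C(x)\,e.$$
Any sum of such fields is uncoupled.

**Definition 3.** A *network* is a finite list of conveyors $C_1,\dots,C_N$. Each conveyor may have one earlier conveyor as its *parent*. We require the following.

- **(N1)** If $C'$ is a child of $C$, then the exit of $C'$ misses $\overline C$, and $C'$ is either a turn or an extension. A *turn* has a different axis from $C$ and contains the exit of $C$. An *extension* has the same direction as $C$ and meets the exit of $C$.
- **(N2)** Suppose $C$ precedes $C'$ and both are on in some game. Then their closures are disjoint, or $C$ is the parent of $C'$, or $\overline{C'}\subset C$ and their owners differ.
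- **(N3)** The Lipschitz constant of $v_{C_m}(\cdot\,;u)$ is less than $2^{-m}$ for every $u$.

The rule of the network is $F=\sum_m v_{C_m}$.

By (N3), $x\in C_m$ implies $x+2^mv_{C_m}(x;u)\in C_m$. For $0\le\theta\le1$ we also have
$$x+\theta F(x;u)\in\operatorname{conv}\Big(\{x\}\cup\{x+2^mv_{C_m}(x;u):\ C_m\text{ is on and contains }x\}\Big).\tag{3}$$
In particular, both (1) and (2) leave $X$ invariant.

### 3.2 Limiting behavior

Fix a network and a game. A conveyor is *exposed* if it is on and its closure lies in no earlier conveyor that is on. A trajectory is *idle* if it starts outside all conveyors that are on. Idle trajectories do not move.

**Proposition 1.** *The following hold for both (1) and (2).*

*(a) Suppose a trajectory is in an exposed conveyor $C$ at some time. Then either it stays in $C$ until it enters a child of $C$ that is on, or it stays in $C$ forever and converges to a point $p$ in the relative interior of the exit. In the second case $p$ lies in no conveyor that is on, and we say that the trajectory lands at $p$ from $C$.*

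*(b) Every trajectory that is not idle lands.*

*(c) If a subset of the exit of $C$ has $(d-1)$-dimensional measure zero, then the initial points that land in it from $C$ form a Lebesgue null set.*

We also need room to move around the conveyors that are on. Let $Z(u)$ be the union of their closures.

**Proposition 2.** *The set $Z(u)$ contains no Nash equilibrium of $u$, and $\Omega\setminus Z(u)$ is path connected.*

### 3.3 Main Takeaways

A player cannot tell apart two games in which their own payoffs agree. Conveyors intended for one game are therefore partly on in many others. Propositions 1 and 2 show that this does no permanent damage. It creates no cycles, it leaves trajectories where a weaker field can collect them, and it never walls off an equilibrium.

## 4 Convergence of Uncoupled Learning

### 4.1 Almost Sure Convergence

**Theorem 1.** *Let $\mu$ be a Borel probability measure on $U$ that gives no mass to trivial games. Let $x^*:U\to X$ be a Borel map such that $x^*(u)$ is a Nash equilibrium of $u$. Then there is a memoryless uncoupled rule $F$ with the following properties.*

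1. *$F$ is $C^\infty$ jointly in $(x,u)$, and both (1) and (2) leave $X$ invariant.*
2. *$F_i(x;u_i)=0$ whenever player $i$ is best responding at $x$. In particular, every Nash equilibrium of every game is a rest point.*
3. *For $\mu$-almost every game $u$ and Lebesgue-almost every initial point, both (1) and (2) converge to $x^*(u)$.*

The full proof is in Appendix A.2.

*Proof sketch.* We enlarge a network in stages. At each stage, we cover most landing points of the current network by small cubes. Inside each cube, new conveyors gather the trajectories near one point. The players then take turns moving forward or backward, so that the position records finitely many bits of each payoff table. Those bits locate $x^*(u)$ approximately, and a thin chain of conveyors leads there.

The chain must avoid the older conveyors that are on, which Proposition 2 allows. It crosses the boundary of any other conveyor only along that conveyor's own axis. The two overlapping pieces then have the same owner, who never switches on both. This preserves (N2).

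The new gains are small enough to leave earlier behavior almost unchanged. A trajectory lost at one stage is idle or lands somewhere, so a later stage can collect it. The failure probabilities are summable, and the Borel–Cantelli lemma completes the argument. ∎

**Corollary 1.** *There is one $C^\infty$ memoryless uncoupled rule that converges from almost every initial point to a Nash equilibrium with the largest total payoff. It does so in Lebesgue-almost every game and in every nontrivial game with rational payoffs.*

*Proof.* The equilibrium correspondence has a closed graph and nonempty compact values. The measurable maximum theorem [11] therefore gives a Borel selection that maximizes total payoff. Apply Theorem 1 to the average of a standard Gaussian measure and a probability measure with an atom at every nontrivial rational game. ∎

Countably many further measures can be mixed into $\mu$. Thus the same rule can also cover almost every member of a lower-dimensional class, such as the zero-sum games.

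### 4.2 Speed of Convergence

Theorem 1 gives no rate. The next result shows that an exponential rate is unavailable to any smooth rule. It applies, for example, to a neighborhood of Jordan's game.

**Proposition 3.** *Let $W\subset U$ be an open set of games, each with a unique equilibrium $x^*(u)$, which is completely mixed. Let $F$ be a memoryless uncoupled rule that is jointly continuous, is $C^2$ in $x$, and leaves $X$ invariant under (1). Suppose that in almost every game of $W$ some solution of (1) converges to $x^*(u)$. Then, for every $u\in W$ and almost every initial point,*
$$\int_0^\infty|x(t)-x^*(u)|\,dt=\infty.$$

The proof, in Appendix A.3, combines the trace argument of [1] with Liouville's formula. Volume arguments are used in [12] to show that regularized learning cannot stabilize mixed equilibria.

## 5 Discussion and Future Directions

Theorem 1 answers **Q1** and **Q2**. Uncoupledness, determinism, smoothness and the absence of auxiliary states are together compatible with almost sure convergence, and with any measurable choice of equilibrium.

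The theorem is an existence result. Its rule stores information in the fine position of the strategy profile. We do not claim that the rule is efficient or robust to noise, or that the selected equilibrium is Lyapunov stable.

### 5.1 Links with Prior Work

Theorem 1 is consistent with [1], because it allows a null set of initial points and imposes no condition on the Jacobian. Compared with [3, 4], it needs no auxiliary states, and one rule works globally in almost all games. Compared with [7], it needs no randomization, recall or time-varying parameters, although our players observe mixed strategies. Compared with the convergent dynamics of [8, 9], it is uncoupled.

Several ingredients have precedents. Using play to communicate payoffs is central to Hart and Mansour [13]. Building a smooth system from ever smaller changes that act on ever longer time scales is familiar from Anosov and Katok [14]. The pull-back of null sets in Proposition 1(c) is the device used to prove saddle avoidance by Lee et al. [15] and, for games, by Mazumdar, Ratliff and Sastry [16].

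### 5.2 Open Questions

Our rule depends on $\mu$, and we do not know whether one rule converges from almost every initial point in every game with real payoffs. We also do not know whether a rule as in Corollary 1 can have a polynomial rate, or whether it can be built when each player observes only their own strategy and payoff vector.

## Appendix A. Proofs of the Main Results

### A.1 Proofs for Networks

We begin with two observations. Every conveyor that is on lies in an exposed one. By (N2), two exposed conveyors whose closures meet are parent and child.

**Proof of Proposition 1.** (a) By (N2), any other conveyor that is on and meets $\overline C$ is one of the following:

- the parent of $C$;
- a child of $C$;
- a *nested* conveyor, whose closure lies in $C$ and whose axis differs from that of $C$.

Let $h$ be the minimum of the affine functions $s-a$ and $r_j(s)\pm(x_j-q_j)$. Then $C=\{h>0,\ s<b\}$. The function $h$ is concave and is nondecreasing in the direction $e$. Choose $h_0>0$ that bounds $h$ from below on the nested conveyors and, if $C$ is a turn, on the exit of its parent.

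Suppose $x\in C$ lies in no child that is on. We claim that each point $y=x+2^mv_{C_m}(x;u)$ in (3) satisfies
$$h(y)\ge\min\{h(x),h_0\},\qquad s(x)\le s(y)<b.\tag{4}$$
There are three cases.

- If $C_m=C$, or $C$ is an extension of $C_m$, then the move is in the direction $e$. It stays in $C_m$, on which $s<b$.
- If $C$ is a turn of $C_m$, then $s$ is unchanged and $y$ lies between $x$ and a point of the exit of $C_m$. Concavity gives the bound on $h$.
- If $C_m$ is nested, then $s$ is unchanged and $y\in C_m$.

By (3) and concavity, (4) also holds for $y=x+\theta F(x;u)$ with $0\le\theta\le1$.

It follows, for both dynamics, that $h$ stays above some $h_1>0$ and $s$ is nondecreasing until the trajectory enters a child that is on. Moreover $\langle F,e\rangle\ge\langle v_C,e\rangle$. The right side has a positive lower bound on $\{h\ge h_1,\ s\le b'\}$ for each $b'<b$.

For $b'$ close to $b$, neither the parent nor a nested conveyor meets $C\cap\{s>b'\}$. A trajectory that enters no child that is on is therefore eventually driven by $v_C$ alone. Its other coordinates are then constant. Since $v_C$ vanishes on the exit, $s$ tends to $b$ without reaching it.

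The limit $p$ has $h(p)\ge h_1$, so it lies in the relative interior of the exit. Any conveyor that is on and contains $p$ would contain the trajectory at all late times. Only $C$ does so, and $p\notin C$.

(b) A trajectory that is not idle starts in an exposed conveyor $C$. Suppose it enters a child $C'$ that is on, and let $C''\supseteq C'$ be exposed. Then $C''$ meets the exit of $C$. So $C''$ is neither $C$ nor the parent of $C$, and it must be a child of $C$. Now apply (a) to $C''$. Children come later in a finite list, so this process ends with a landing.

(c) A trajectory that lands in the given set lies, at some integer time, in the cylinder over that set in the direction $e$. This cylinder is null. The time-one maps of (1) and (2) are bi-Lipschitz, the latter by (N3). Hence the countably many preimages of the cylinder are null. ∎

**Proof of Proposition 2.** The owner of a conveyor that is on is clear on its closure. By (F2), that closure contains no equilibrium.

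The set $Z(u)$ is the union of the closures of the exposed conveyors. Add these closures in order. Each is a convex polytope that meets the earlier ones in a convex set, namely its intersection with its parent's closure, or not at all. By induction, every component of $Z(u)$ is a contractible polyhedron.

Alexander duality [17, Corollary 3.45] states that $\widetilde H_0(S^d\setminus K)\cong\widetilde H^{d-1}(K)$ for every nonempty, compact, locally contractible proper subset $K$ of $S^d$. Identify $\Omega$ with $S^d$ minus a point and take $K=Z(u)$, the empty case being immediate. The right side vanishes, so $S^d\setminus K$ is connected. It stays connected when one point is removed. ∎

### A.2 Proof of Theorem 1

**Conventions.** All probabilities refer to independent choices of a game $u\sim\mu$, a uniform initial point in $X$, and a fair coin that selects (1) or (2). We write $x^*$ for $x^*(u)$, and $\mu_i$ for the law of $u_i$.

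To *trim* an open set $A\subsetneq U_i$ is to replace it by $\{u_i:\operatorname{dist}(u_i,A^c)>r\}$. For all but countably many $r$, this set has $\mu_i$-null boundary. The measure lost tends to zero with $r$. We always take $r$ small enough for the stated probability bounds to hold.

A hyperplane $H$ perpendicular to a coordinate axis is *safe* if, almost surely, $x^*\notin H$ and no $D_i$ vanishes identically on $H$. By (F3), only countably many such hyperplanes are unsafe.

**The induction.** Put $\varepsilon_k=2^{-k}$. We build networks $\mathcal N_0,\mathcal N_1,\dots$, each obtained by appending conveyors to the previous one. Let $F^k$, $x^k(t)$ and $Z_k(u)$ refer to $\mathcal N_k$. We maintain three properties.

- **(H1)** Distinct conveyors have no facets in a common hyperplane. Every exit lies in a safe hyperplane. Every switch has null boundary.
- **(H2)** The trajectory $x^k$ is idle with probability at most $\varepsilon_k$.
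- **(H3)** Outside an event of probability at most $16\varepsilon_k$, the trajectory $x^k$ lands, and its landing point is joined to $x^*$ by a path in $B(x^*,\varepsilon_k)$. Apart from its endpoints, this path lies in $\Omega\setminus Z_k(u)$.

We also choose integers $T_0<T_1<\cdots$ with two further properties.

- **(T1)** $\|F^{k+1}-F^k\|_{C^k}\le\varepsilon_k$, with derivatives taken jointly in $(x,u)$. For all games and initial points, $|x^{k+1}(t)-x^k(t)|\le\varepsilon_k$ when $t\le T_k$.
- **(T2)** Outside an event of probability at most $24\varepsilon_k$, we have $|x^{k+1}(t)-x^*|\le8\varepsilon_k$ for all $t\ge T_k$.

The empty network $\mathcal N_0$ satisfies (H1)–(H3). Suppose $\mathcal N_k$ is given, call its conveyors *old*, and write $\varepsilon=\varepsilon_k$.

For a closed cube $E\subset\Omega$, consider the payoff tables $u_i$ that are clear on $E$ and lie outside $\overline{A_C}$ for every old conveyor $C\supset E$ owned by $i$. This set is open, and we let $A_i(E)$ be a trimmed version of it.

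**Step 1: Collecting idle trajectories.** Choose finitely many disjoint closed cubes in $\Omega$ that have diameter at most $\varepsilon$ and miss all old boundaries. We call them *sweep cubes*. In the interior of each such cube $E$, place the closure of a conveyor with direction $e_1$, no parent, and switch $A_i(E)$, where $i$ is its owner. Choose these conveyors in accordance with (H1).

Almost surely, an idle initial point lies on no old boundary and has $D_i>0$. Every old conveyor containing it is off. So if the cubes are fine enough and the new conveyors fill enough of $\Omega$, the probability of remaining idle is at most $\varepsilon/2$. This gives (H2) for $\mathcal N_{k+1}$.

**Step 2: Covering the landing points.** Let $p$ be the landing point under $F^k$, without the conveyors of Step 1. By Proposition 1(c), its law on each exit is absolutely continuous. By (H1), almost surely $p$ lies on only one old boundary and satisfies $D_i(p)>0$ for all $i$. Also, $p$ lies in no old conveyor that is on.

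In the relative interiors of the exits, take compact sets that miss all other old boundaries and carry nearly all of the landing probability. Cover them by a fine grid of cubes, and shrink the cubes slightly. This gives finitely many closed cubes in $\Omega$, called *cells*, and a number $\lambda\in(0,1)$ with the following properties.

- The cells have diameter at most $\varepsilon$. They are disjoint from one another and from the sweep cubes.
- Each cell $E$ is centered on the exit of an old conveyor $C(E)$. It meets $\partial C(E)$ only in the relative interior of that exit, and it meets no other old boundary.
- Outside an event of probability at most $2\varepsilon$, which includes the idle event, there is a cell $E$ with $p\in\lambda E$ and $u_i\in A_i(E)$ for all $i$. Here $\lambda E$ is the concentric cube scaled by $\lambda$.
- The probability that $x^*$ lies in a cell is at most $\varepsilon$.

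The last property holds for a fine grid because the exits lie in safe hyperplanes.

**Step 3: Describing the game by finitely many bits.** Let $Y(u)$ be the union of $Z_k(u)$, all cells, and the sweep cubes whose conveyors are on. This set is compact. By (F2), it contains $x^*$ only if a cell does. Choose $\delta\in(0,\varepsilon/6)$ such that
$$\Pr\big[B(x^*,3\delta)\cap Y(u)\ne\emptyset\big]\le2\varepsilon.\tag{5}$$

Partition each $U_i$, up to a $\mu_i$-null set, into finitely many open *types* with null boundaries. We require each type to be contained in, or disjoint from, each of player $i$'s existing switches and each set $A_i(E)$. Then $Y(u)$ and $Z_k(u)$ depend only on the profile of types $\tau=(\tau_1,\dots,\tau_n)$, and we write $Y(\tau)$ and $Z_k(\tau)$.

For profiles of positive probability, put $z(\tau)=\mathbb E[x^*\mid\tau]\in X$. Refine the types along nested grids whose faces are null and which generate the Borel sets. By martingale convergence, a sufficiently fine choice gives
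$$\Pr\big[|x^*-z(\tau)|\ge\delta\big]\le\varepsilon.\tag{6}$$
Label each player's types by distinct binary strings of a common length $L$.

Put $V_\tau=\Omega\cap B(z(\tau),\delta)$. A pair $(E,\tau)$ consisting of a cell and a profile is *admissible* if $V_\tau$ misses $Y(\tau)$ and $\tau_i\subset A_i(E)$ for all $i$.

**Step 4: Gathering and announcing.** We first describe the remaining conveyors by their *cores*. These are directed closed boxes, possibly of lower dimension, which we thicken in Step 6.

Fix a cell. Translate, rescale, permute and reflect the coordinates so that $E=[-1,1]^d$ and $C(E)$ has direction $e_1$. Then $E\cap\overline{C(E)}=E\cap\{x_1\le0\}$. Fix $c\in(\lambda,1)$. For $m=1,\dots,d$, define
$$S_m=\{x:\ x_j=c\text{ for }j<m,\quad -\lambda\le x_m\le c,\quad |x_j|\le\lambda\text{ for }j>m\},$$
with direction $e_m$. The parent of $S_1$ is $C(E)$, and the parent of $S_{m+1}$ is $S_m$. Each $S_m$ has the switch $A_i(E)$ of its owner.

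The front face of $S_m$ lies in $S_{m+1}$, and the front face of $S_{m+1}$ misses $S_m$. Nonconsecutive cores are disjoint. The last core $S_d$ is a segment ending at $(c,\dots,c)$.

From that endpoint, grow a tree of segments in $L+1$ rounds. Each round takes one step along each of the axes $1,\dots,d$ in order.

- In round $r\le L$, each step branches into two opposite segments. Their switches are the unions of the owner's types in $A_i(E)$ whose $r$th bit is $0$ and $1$, respectively.
- In round $L+1$, the steps do not branch, and the switch is the owner's $A_i(E)$.

Thus each admissible pair $(E,\tau)$ determines its own leaf.

Let the segment lengths decrease by a factor of four at each step. The descendants of a segment then stay within one third of its length from its endpoint. Hence a segment meets only its parent, its children and its sibling. Take the first length so small that the tree lies in $(\lambda,1)^d$. This region misses $S_1,\dots,S_{d-1}$ and $\overline{C(E)}$.

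**Step 5: Routing to the equilibrium.** Fix an admissible pair $(E,\tau)$. Let $O_\tau$ be the open set obtained from $\Omega$ by removing $Z_k(\tau)$, the closures of the sweep conveyors that are on, and the cores $S_1,\dots,S_{d-1}$ of all cells.

*Claim. If a path $\Gamma\subset\Omega\setminus Z_k(\tau)$ joins $E$ to $V_\tau$, then some path in $O_\tau$ joins the leaf of $(E,\tau)$ to $V_\tau$ and stays within distance $\varepsilon$ of $\Gamma$.*

To see this, let $E'$ be a cell or a sweep cube. The set $\partial E'\setminus Z_k(\tau)$ is empty, the whole boundary, or the half beyond an exit. So it is path connected, and it lies in $O_\tau$.

By admissibility, no old conveyor that is on contains $E$. We can therefore go straight from the leaf to the vertex $(1,\dots,1)$ of $E$, and then along $\partial E\setminus Z_k(\tau)$ to the last point of $\Gamma$ in $E$. From there, follow $\Gamma$. Whenever it meets another cell, or a sweep cube whose conveyor is on, go along that cube's boundary to the last point of contact. This proves the claim.

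By Proposition 2, a path $\Gamma$ as in the claim exists. Let $\rho(E,\tau)$ be the infimum of the diameters of paths in $O_\tau$ from the leaf to $V_\tau$. Take a polygonal path in general position whose diameter is less than $\rho(E,\tau)+\varepsilon$.

By (H1), this path crosses the boundaries of old and sweep conveyors at finitely many points, each lying on exactly one facet. No facet is parallel to its conveyor's axis. We can therefore replace each crossing by a short segment along that axis. Approximate the pieces between crossings by axis-parallel staircases that miss all these boundaries. We obtain a *route* in $O_\tau$ that has the same diameter bound and satisfies the following.

- **(R1)** A segment of the route meets the boundary of an old or sweep conveyor only if it has that conveyor's axis. No vertex lies on such a boundary.

Insert steps of length zero so that the axes continue in the cyclic order $1,\dots,d$ of the cell. Now perturb the signed lengths of all tree and route segments by small independent uniform amounts. The properties obtained so far are open, so they persist. Almost every perturbation also has the following two properties, and we fix one that does.

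- **(R2)** All lengths are nonzero. A route segment meets no core other than its parent and its child.
- **(R3)** For $\mu$-almost every game, $x^*$ lies on no route, and the owner of each route segment is clear on it.

For (R2), let $\sigma$ be a route segment and let $\sigma'$ be a nonadjacent one-dimensional core. By symmetry we may assume that $\sigma'$ is not a descendant of $\sigma$. It suffices to find a step that translates $\sigma$ but not $\sigma'$, along an axis different from both of theirs. The two segments then almost surely have different constant values in that coordinate.

If $\sigma'$ is two or three steps before $\sigma$, use the step just before $\sigma$. Otherwise, none of the three steps before $\sigma$ affects $\sigma'$, because the last round of the tree does not branch. Since $d\ge3$, those steps have three distinct axes, and one of them works.

For (R3), the starting point of each route segment has an absolutely continuous law under the perturbation. For a fixed nontrivial game, the assertion therefore holds almost surely by (F1) and (F3). Fubini's theorem gives (R3).

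**Step 6: Thickening.** Give $S_1$ depth one. For a small $w>0$, extend each core of depth $m$ backward by $mw$. Widen it in the other coordinates by a margin that grows affinely from $mw$ at the back to $(m+\frac12)w$ at the front. Its interior is then a conveyor.

For small $w$, the conveyor around $S_1$ is an extension of $C(E)$, and every other one is a turn of its parent. These are open conditions, so a further arbitrarily small perturbation gives the hyperplane conditions in (H1). A route conveyor of $(E,\tau)$ with owner $i$ receives as its switch the trimmed set of $u_i\in\tau_i$ that are clear on its closure.

Append the sweep conveyors to the list first, followed by the other new conveyors with parents before children. For small $w$, we verify (N2).

- *A sweep conveyor, or a conveyor from Step 4, against an old conveyor $C$.* Let $E$ be its cube. If $E$ is a cell and $C=C(E)$, then the new conveyor is the extension of $C$ or has closure disjoint from $\overline C$. Otherwise $E$ misses $\overline C$ or lies in $C$. In the latter case, equal owners have disjoint switches by the definition of $A_i(E)$.
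- *A route conveyor against an old or sweep conveyor $C$.* If the owners differ, then (R1) shows that the new closure lies in $C$ or misses $\overline C$. Suppose the owners agree. If $C$ is on for $\tau$, the route misses $\overline C$. If not, the two switches are disjoint.
- *Any other pair of new conveyors.* They lie in different cubes, have disjoint cores, are parent and child, or are siblings with disjoint switches.

For small $w$, the closed route conveyors of $(E,\tau)$ also lie in $O_\tau$. We impose two more requirements on $w$.

First, by (R3), we can ensure that outside an event of probability $\varepsilon$, all route conveyors built for the true profile of types are on.

Second, we prepare for (H3). Let $q$ be the endpoint of a route. Choose $q^+$ slightly beyond $q$ in the direction of the last segment, so that $[q,q^+]$ lies in $V_\tau$ and meets no other route segment. For small $w$, the segment from any point of the route's final exit to $q^+$ lies in $V_\tau$. Apart from its starting point, that segment misses the closures of all route conveyors.

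Suppose $|x^*-z(\tau)|<\delta$ and $x^*$ lies on no route. Since $d\ge3$, removing finitely many segments does not disconnect the convex open set $\Omega\cap B(x^*,3\delta)$. So a path joins $q^+$ to $x^*$, misses all routes, and lies in that set except possibly at $x^*$. It has positive distance from the routes. We take $w$ so small that, outside an event of probability $\varepsilon$, these paths can be chosen to miss the closures of all route conveyors.

**Step 7: Choosing the gains.** In each cell, the compact set $\lambda E\cap\{x_1=0\}$ lies in the conveyor around $S_1$. Choose $\eta\in(0,\varepsilon)$ so that, in every cell, its $2\eta$-neighborhood does too.

Choose an integer $T_k$, larger than the earlier ones, such that the probability that $x^k$ lands but $|x^k(T_k)-p|\ge\eta$ is at most $\varepsilon$. Then take the new gains so small that (N3) and (T1) hold, and
$$|x^{k+1}(t)-x^k(t)|<\eta\qquad\text{for }t\le T_k.$$
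Grönwall's inequality and its discrete form allow this uniformly over games and initial points.

Let $G$ be the event that none of the exceptions in Steps 2–7 occurs. Steps 2, 3, 6 and 7 contribute at most $2\varepsilon$, $3\varepsilon$, $2\varepsilon$ and $\varepsilon$, respectively. Hence $\Pr(G^c)\le8\varepsilon=16\varepsilon_{k+1}$.

On $G$, let $E$ be the cell containing $p$ and let $\tau$ be the true profile. The pair $(E,\tau)$ is admissible, because the exceptions in (5) and (6) do not occur. At time $T_k$, the trajectory $x^{k+1}$ is in the conveyor around $S_1$.

Consider the chain formed by $S_1,\dots,S_d$, the branch of the tree for $\tau$, and its route. Every conveyor in this chain is on and exposed. For each one except the last, the only child that is on is the next one, and that child contains its exit. The last has no child. By Proposition 1(a), the trajectory stays in the chain from time $T_k$ onward and lands on the final exit.

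Step 6 joins that landing point to $x^*$ within $B(x^*,3\delta)$. This ball misses $Y(u)$, and $3\delta<\varepsilon_{k+1}$. This proves (H3) for $\mathcal N_{k+1}$.

Suppose that, in addition to $G$, the event in (H3) for $\mathcal N_k$ occurs. Removing short pieces at both ends of its path gives a path from $E$ to $V_\tau$ in $\Omega\setminus Z_k(\tau)$, of diameter at most $2\varepsilon$. The claim in Step 5 gives $\rho(E,\tau)\le4\varepsilon$, so the route has diameter less than $5\varepsilon$.

The route starts in $E$, which contains $p$ and has diameter at most $\varepsilon$. We also have $|p-x^*|<\varepsilon$, and we may assume that each conveyor lies within $\varepsilon$ of its core. The whole chain is therefore within $8\varepsilon$ of $x^*$. This proves (T2) and completes the induction.

**Passing to the limit.** By (T1), the rules $F^k$ converge in every $C^r$ norm to a smooth rule $F$. It is uncoupled and leaves $X$ invariant. If player $i$ is best responding at $x$, then (F2) shows that $x$ lies in none of that player's conveyors that are on. This proves the first two assertions of the theorem.

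The trajectories $x^k$ converge, on bounded time intervals, to the trajectory $x$ of $F$. By (T1),
$$|x(t)-x^{k+1}(t)|\le\sum_{j\ge k+1}\varepsilon_j=\varepsilon_k\qquad\text{for }t\le T_{k+1}.$$
By the Borel–Cantelli lemma, almost surely the bound in (T2) holds for all large $k$. For those $k$,
$$|x(t)-x^*|\le9\varepsilon_k\qquad\text{for }T_k\le t\le T_{k+1}.$$
Thus $x(t)\to x^*$ almost surely. Fubini's theorem gives the third assertion. ∎

### A.3 Proof of Proposition 3

The limit of a convergent solution is a rest point. So $F(x^*(u);u)=0$ on a dense subset of $W$. Equilibria in $W$ are unique, so $x^*$ is continuous there, and the identity holds throughout $W$.

Fix $u\in W$ and a player $i$. Let $x'=(x_i',x^*_{-i})$ be close to $x^*=x^*(u)$. Keep $u_i$ unchanged, and for $j\ne i$ set
$$u_j'(a)=u_j(a)-u_j(a_j,x'_{-j})+u_j(a_j,x^*_{-j}).$$
The new game lies in $W$, and every player in it is indifferent at $x'$. Hence $x'$ is its equilibrium, and $F_i(x';u_i)=0$.

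It follows that the diagonal blocks of the Jacobian of $F(\cdot\,;u)$ vanish at $x^*$. Since $F$ is $C^2$ in $x$, there is a constant $\Lambda$ with
$$|\operatorname{div}F(x;u)|\le\Lambda|x-x^*|\qquad\text{on }X.$$

Suppose the integral in the proposition is at most $M$ on a set of initial points of positive volume. These trajectories have bounded speed, so they converge to $x^*$. By Egorov's theorem, they converge uniformly along integer times on a subset $K$ of positive volume. The volume of the image of $K$ then tends to zero. By Liouville's formula, that volume is always at least $e^{-\Lambda M}\operatorname{vol}(K)$. This is a contradiction for every $M$. ∎

## References

[1] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93(5):1830–1836, 2003.

[2] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*, 5:368–386, 1993.

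[3] J. S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control*, 50:312–327, 2005.

[4] S. A. Toonsi and J. S. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.

[5] D. P. Foster and H. P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

[6] S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57:286–303, 2006.

[7] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60:135–154, 2007.

[8] J. Milionis, C. Papadimitriou, G. Piliouras and K. Spendlove. Nash, Conley, and computation: impossibility and incompleteness in game dynamics. arXiv:2203.14129.

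[9] O. Biggar, C. Papadimitriou and G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016.

[10] Q. Wang. Polynomial-time continuous updates for global Nash convergence in finite games. arXiv:2612.00811.

[11] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*. Third edition, Springer, 2006.

[12] E.-V. Vlatakis-Gkaragkounis, L. Flokas, T. Lianeas, P. Mertikopoulos and G. Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. *NeurIPS*, 2020.

[13] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69:107–126, 2010.

[14] D. V. Anosov and A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Transactions of the Moscow Mathematical Society*, 23, 1970.

[15] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

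[16] E. Mazumdar, L. J. Ratliff and S. S. Sastry. On gradient-based learning in continuous games. *SIAM Journal on Mathematics of Data Science*, 2:103–131, 2020.

[17] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
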